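# Time uniform fluctuations of weighted particle islands with application to the adaptive double bootstrap algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double bootstrap algorithm with adaptive selection runs $N_1$ particle filters of size $N_2$ and resamples them when their weights become skewed. Del Moral, Moulines, Olsson and Vergé proved a central limit theorem for this algorithm at a fixed time, with $N_1$ subexponential in $N_2$. Under a mixing assumption and a nondegeneracy assumption, we prove a Berry–Esseen bound that is uniform in time and requires no relation between $N_1$ and $N_2$. The variance is explicit but random. When $N_1\le N_2^{1-\beta}$ for some $\beta>0$, we identify its law at all times. It follows a periodic sawtooth whose phase diffuses on the time scale $N_1N_2$. From that scale on, the error is a non-Gaussian scale mixture.

## 1. Introduction

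Island models parallelize sequential Monte Carlo (SMC) methods by splitting $N=N_1N_2$ particles into $N_1$ *islands* of size $N_2$. Each island runs a particle filter and carries a weight. In the *double bootstrap algorithm with adaptive selection on the island level* (B²ASIL), proposed in [12], whole islands are resampled when the squared coefficient of variation of these weights exceeds a threshold $\tau>0$.

Del Moral, Moulines, Olsson and Vergé [6, Corollary 4.3] proved a central limit theorem (CLT) with rate $\sqrt N$ for this algorithm. Their theorem holds at a fixed time $n$, as $N_1,N_2\to\infty$ with $\log N_1=o(N_2)$. In that regime the coefficient of variation tends to zero, so for $\tau>0$ the limiting selection indicators of [6] all vanish. Island selection first occurs after a time of order $N_2$, which a fixed-time theorem does not reach. In particular, the time uniform bound on the asymptotic variance in [6] does not yield a time uniform CLT.

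Several works address neighbouring questions. Time uniform error bounds are known for SMC with controlled effective sample size [13], for distributed filters [9, 10], and for single populations on non-compact spaces [5, 14]. They do not identify the law of the error. A fixed-time Berry–Esseen theorem for a single population is proved in [7]. The CLT for adaptive resampling in [4] couples finitely many resampling times with deterministic ones, and randomizes the thresholds to avoid critical values. Resampling driven by asymptotically Brownian log-weights is studied in [2], again for finitely many resampling times. Finally, Bérard, Del Moral and Doucet [1] show that the weight of one island is asymptotically lognormal at times proportional to $N_2$.

The aim of this paper is to describe the error of B²ASIL at all times, hence after arbitrarily many selections. We use the semigroup decomposition of [3], the limiting semigroup of [1], and the idea in [4] of replacing selection times by predictions. The main additional ingredient is a second-order analysis of the time between two selections. It shows that the threshold is rarely approached at any given time, and it gives the drift and variance by which successive cycles lose their synchronization.

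In summary, we

- prove a Berry–Esseen bound of order $(N_1\wedge N_2)^{-1/2+\alpha}$, for any $\alpha>0$, uniformly in time and for every fixed threshold $\tau>0$;
- show that over a long range of times the asymptotic variance is that of [6] multiplied by an explicit sawtooth with values in $[1,1+\tau]$;
- determine, when $N_1\le N_2^{1-\beta}$, the asymptotic law of the error uniformly in time, and show that no deterministic normalization gives a CLT once $n$ is of order $N$ or larger.

Section 2 introduces the model and the algorithm. Section 3 states the main results and Section 4 gives some consequences. The proofs are in Section 5, and Appendix A collects technical results.

## 2. Preliminaries

### 2.1. Some notation

Put $N_*=N_1\wedge N_2$, $u=1+\tau$ and $L=\log u$. Let $[y]_L\in[0,L)$ denote $y$ modulo $L$. We write $\Phi$ for the standard normal distribution function, $\zeta,\zeta'$ for independent standard normal variables, and $\|f\|$ for the supremum norm.

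Constants $c,C,C_r>0$ may depend on $\tau$, on the constants in the assumptions, and on the parameters $\alpha,\beta,c_1$ below. They never depend on time, on $N_1,N_2$, or on initial configurations. We write $X=\mathcal O(a)$ if $\|X\|_{L^r}\le C_ra$ for every $r\ge1$. An event is *negligible* if its probability is at most $C_rN_*^{-r}$ for every $r$.

### 2.2. Feynman–Kac models

Let $\eta_0$ be a probability measure and $R_p$, $p\ge0$, Markov kernels on a measurable space. Let $w_p(x,x')$ be positive bounded weight functions, and set
$$Q_p(x,dx')=w_p(x,x')R_p(x,dx'),\qquad \eta_{p+1}=\eta_pQ_p/\eta_pQ_p1 .$$
Rescaling $w_p$ changes neither this flow nor the algorithm, so we assume $\eta_pQ_p1=1$. Then $\eta_pQ_{p,n}=\eta_n$, where $Q_{p,n}=Q_p\cdots Q_{n-1}$ and $Q_{n,n}$ is the identity. In expressions such as $R_p(w_pf)$, the function $f$ is evaluated at $x'$.

**(H)** There are $K\ge1$ and $\rho\in(0,1)$ such that, for all $p\le n$,
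$$w_p\le K,\qquad K^{-1}\le Q_{p,n}1\le K,\qquad \|Q_{p,n}f\|\le K\rho^{n-p}\|f\|\ \text{ whenever }\eta_nf=0 .$$

**(V)** There are $k_0\ge1$ and $c_0>0$ such that $\sum_{p=q}^{q+k_0-1}\eta_pR_p\{(w_p-1)^2\}\ge c_0$ for all $q$.

Assumption (H) follows from the strong mixing condition of [6]; see Section 4.2. Assumption (V) excludes long stretches of nearly constant importance weights.

Since $Q_{p,n+1}1-Q_{p,n}1=Q_{p,n}(Q_n1-1)$, the uniform limit $\psi_p=\lim_nQ_{p,n}1$ exists under (H), as in [1]. It satisfies $K^{-1}\le\psi_p\le K$, $\eta_p\psi_p=1$ and $Q_p\psi_{p+1}=\psi_p$. Define the *clock*
$$t_n=\frac1{N_2}\sum_{p<n}v_p,\qquad v_p=\eta_pR_p\{(w_p\psi_{p+1}-1)^2\}.$$
Jensen's inequality gives $\eta_{p+1}\{(\psi_{p+1}-1)^2\}\le v_{p+1}$. Writing $w_p-1=(w_p\psi_{p+1}-1)-w_p(\psi_{p+1}-1)$, we get $\eta_pR_p\{(w_p-1)^2\}\le2v_p+2Kv_{p+1}$. Thus (H) and (V) imply
$$c(p-q)-C\le N_2(t_p-t_q)\le C(p-q)\qquad(q\le p).\tag{2.1}$$

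### 2.3. The double bootstrap algorithm with adaptive selection

At time $p$, island $i$ has a normalized weight $W_p^i$ and a weighted empirical probability measure $m_p^i$. Start from $W_0^i=1/N_1$ and $m_0^i=\eta_0$, and set
$$\chi_p=N_1\sum_i(W_p^i)^2,\qquad \varepsilon_p=\mathbf 1\{\chi_p>u\}.$$
Thus $\chi_p-1$ is the squared coefficient of variation. An iteration has two steps.

1. *Island selection.* If $\varepsilon_p=1$, draw $\tilde m_p^1,\dots,\tilde m_p^{N_1}$ independently from $\{m_p^i\}$ with probabilities $\{W_p^i\}$, and put $\tilde W_p^i=1/N_1$. Otherwise put $(\tilde W_p^i,\tilde m_p^i)=(W_p^i,m_p^i)$.
2. *Individual selection and mutation.* Independently for all $i$ and $j\le N_2$, draw $(\xi^{ij},\hat\xi^{ij})$ from $\tilde m_p^i(dx)R_p(x,dx')$. Put
$$U_{p+1}^i=\frac1{N_2}\sum_jw_p(\xi^{ij},\hat\xi^{ij})\delta_{\hat\xi^{ij}},\qquad U_{p+1}=\sum_i\tilde W_p^iU_{p+1}^i,$$
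$$m_{p+1}^i=\frac{U_{p+1}^i}{U_{p+1}^i1},\qquad W_{p+1}^i=\frac{\tilde W_p^i\,U_{p+1}^i1}{U_{p+1}1}.$$

This is the B²ASIL algorithm of [6]. Let $\mathcal F_p$ and $\tilde{\mathcal F}_p$ be its history before and after step 1. Put $\eta_p^N=\sum_iW_p^im_p^i$, and define $\tilde\eta_p^N$ and $\tilde\chi_p$ from the archipelago after step 1. Note that $1\le\tilde\chi_p\le u$. We study
$$\mathcal E_n(h)=\sqrt N\,(\eta_n^Nh-\eta_nh).$$

## 3. Main results

Throughout this section we assume (H), (V) and $\tau>0$. Define
$$s_{p,n}(h)=\eta_pR_p\big\{w_p^2\,[Q_{p+1,n}(h-\eta_nh)]^2\big\},\qquad\sigma_n^2(h)=\sum_{p<n}s_{p,n}(h).$$
The quantity $\sigma_n^2(h)$ is the fixed-time asymptotic variance found in [6]. We fix $c_1>0$ and call a pair $(n,h)$ *admissible* if $n\ge1$, $\|h\|\le1$ and $\sigma_n^2(h)\ge c_1$.

### 3.1. Time uniform asymptotic normality

Define the random variance
$$V_n^N(h)=\sum_{p=0}^{n-1}\Big(\tilde\chi_p+\sum_{p'=p+1}^{n-1}\varepsilon_{p'}\Big)s_{p,n}(h).$$

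**Theorem 3.1.** *For every $\alpha>0$ there is $C$ such that, for all $N_1,N_2\ge1$, all admissible $(n,h)$ and all $x\in\mathbb R$,*
$$\Big|\mathbb P\Big(\mathcal E_n(h)\le x\sqrt{V_n^N(h)}\Big)-\Phi(x)\Big|+\Big|\mathbb P(\mathcal E_n(h)\le x)-\mathbb E\,\Phi\Big(x\big/\sqrt{V_n^N(h)}\Big)\Big|\le C N_*^{-1/2+\alpha}.$$

The variance formula of [6] has the factor $1+\sum\varepsilon_{p'}$, with deterministic limiting indicators. Here the constant $1$ is replaced by $\tilde\chi_p$, and the indicators are those of the run itself.

### 3.2. The law of the variance

Fix $\beta\in(0,1)$. In the first result, $n$ and $h$ may depend on $(N_1,N_2)$.

**Theorem 3.2.** *Let $N_*\to\infty$, let $(n,h)$ be admissible, and let $n=o\big(N_2(N_1\wedge N_2^{1-\beta})\big)$. Suppose that either $t_n\to\theta=0$, or $[t_n]_L\to\theta\in(0,L)$. Then $\chi_n\to e^\theta$ in probability, and $\mathcal E_n(h)/\sigma_n(h)$ converges in distribution to $\mathsf N(0,e^\theta)$.*

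To cover all times, put
$$\mu=\frac{u^4-2u+1}2,\qquad\kappa^2=u^4-4u^2+4u-1=\tau^2(\tau^2+4\tau+2).$$
Let $j_n$ be the integer nearest to $t_n/L$, with ties rounded down, and set
$$\Theta_n=\Big[t_n-\mu\frac{j_n}{N_1}+\kappa\sqrt{\frac{j_n}{N_1}}\;\zeta'\Big]_L .$$

**Theorem 3.3.** *Let $N_1\to\infty$ with $N_1\le N_2^{1-\beta}$. Then*
$$\sup_{(n,h)\ \mathrm{admissible}}\ \sup_{x\in\mathbb R}\Big|\mathbb P\Big(\frac{\mathcal E_n(h)}{\sigma_n(h)}\le x\Big)-\mathbb P\big(e^{\Theta_n/2}\zeta\le x\big)\Big|\longrightarrow0 .$$

The model enters this law only through the clock $t_n$.

**Remark 3.4.** Outside the ranges of Theorems 3.2 and 3.3, Theorem 3.1 still applies, but we do not identify the law of $V_n^N$. We do not treat systematic island selection ($\tau=0$), nor the local Doeblin setting of [6].

## 4. Applications

### 4.1. Fixed horizons

At a fixed time none of the assumptions is needed. The following elementary statement recovers the CLT of [6] for $\tau>0$ without its growth condition.

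**Proposition 4.1.** *Let each $w_p$ be positive and bounded, and fix $\tau>0$, $n\ge1$ and a bounded $h$. As $N_*\to\infty$, the probability of an island selection before time $n$ tends to zero, and $\mathcal E_n(h)$ converges in distribution to $\mathsf N(0,\sigma_n^2(h))$.*

*Proof.* Run the islands without island selection, so that they are i.i.d., and use the notation of Appendix A with $q=0$. The sum in (A.2) has at most $n$ terms. Hence $\gamma_pg=\eta_pg+\mathcal O(N_2^{-1/2})$ for bounded $g$ and $p\le n$, with constants now depending on $n$ and $g$. Taking $g=1$ gives $\chi_p\to1$ in probability, which proves the first claim.

The variable $\sqrt{N_2}\,\gamma_n(h-\eta_nh)$ is centred and $\mathcal O(1)$. By orthogonality of the terms of (A.2), its variance tends to $\sigma_n^2(h)$. Lyapunov's CLT across the islands and Slutsky's lemma complete the proof. ∎

### 4.2. Long-term behaviour under the strong mixing assumption

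The strong mixing condition of [6] requires, before normalization, that $Q_pf=P_p(g_{p+1}f)$ for potentials $g_{p+1}$ and Markov kernels $P_p$ with
$$\sigma_-\varphi\le P_p(x,\cdot)\le\sigma_+\varphi,\qquad\sup_p\|w_p\|<\infty,\qquad\inf_{p,x}Q_p1(x)>0,$$
where $0<\sigma_-<\sigma_+$ and $\varphi$ is a probability measure. The normalized weights are then uniformly bounded, and $Q_{p,n}1(x)\le(\sigma_+/\sigma_-)Q_{p,n}1(x')$. Moreover, the lemma in [6, Section 5.10] gives
$$\|Q_{p,n}(h-\eta_nh)\|\le(1-\rho)^{-1}\rho^{n-p}\operatorname{osc}(h),\qquad\rho=1-\sigma_-/\sigma_+ .$$
So (H) holds, and Section 3 applies to every such model satisfying (V).

**Corollary 4.2.** *Assume (H) and (V). Let $N_1\to\infty$ with $N_1\le N_2^{1-\beta}$, and let $(n,h)$ be admissible.*

*(i) If $n=o(N)$ and $[t_n]_L\to\theta\in(0,L)$, the limit law of $\mathcal E_n(h)/\sigma_n(h)$ is $\mathsf N(0,e^\theta)$.*

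*(ii) If $\liminf n/N>0$, no deterministic centring and scaling make $\mathcal E_n(h)$ converge to $\mathsf N(0,1)$.*

*(iii) If $n/N\to\infty$, then $\mathcal E_n(h)/\sigma_n(h)$ converges in distribution to $e^{\Theta/2}\zeta$, where $\Theta$ is uniform on $[0,L)$ and independent of $\zeta$. This law has variance $\tau/\log(1+\tau)$.*

*Proof.* Part (i) is contained in Theorem 3.2. In (ii), (2.1) shows that $j_n/N_1$ is bounded below. Along a subsequence, $\Theta_n$ therefore converges to a nondegenerate wrapped normal or uniform variable $\Theta$. The kurtosis of $e^{\Theta/2}\zeta$ is $3\mathbb Ee^{2\Theta}/(\mathbb Ee^\Theta)^2>3$, so Theorem 3.3 and convergence of types prove (ii). In (iii), $j_n/N_1\to\infty$, so $\Theta_n$ is asymptotically uniform. ∎

## 5. Proofs

Fix $\alpha\in(0,1/8)$. We may assume that $N_*$ exceeds any fixed constant.

### 5.1. Moment bounds

Since $\sum_i(\tilde W_p^i)^2\le u/N_1$, inequality (A.1) gives, conditionally on $\tilde{\mathcal F}_p$,
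$$(U_{p+1}^i-\tilde m_p^iQ_p)g=\mathcal O(\|g\|N_2^{-1/2}),\qquad(U_{p+1}-\tilde\eta_p^NQ_p)g=\mathcal O(\|g\|N^{-1/2}).\tag{5.1}$$

**Lemma 5.1.** *If $\|f\|\le1$ and $\eta_nf=0$, then for every $r\ge1$,*
$$\mathbb E\sum_iW_n^i|m_n^if|^r=\mathbb E\sum_i\tilde W_n^i|\tilde m_n^if|^r\le C_rN_2^{-r/2}.$$
*Moreover, $\eta_n^Nf$ and $\tilde\eta_n^Nf$ are $\mathcal O(N^{-1/2})$.*

*Proof.* Put $f_p=Q_{p,n}f$ and $g_p=Q_{p,n}1$, so that $\|f_p/g_p\|\le C\rho^{n-p}$. We use the identity
$$\frac{\nu f}{\nu g}-\frac{\bar\nu f}{\bar\nu g}=\frac1{\bar\nu g}\Big((\nu-\bar\nu)f-\frac{\nu f}{\nu g}(\nu-\bar\nu)g\Big).\tag{5.2}$$
Let $I_p=(\mathbb E\sum_iW_p^i|m_p^if_p/m_p^ig_p|^r)^{1/r}$. Island selection is conditionally unbiased, so it does not change this quantity. By (5.1) and (5.2), step 2 changes the ratio of each island by $\mathcal O(\rho^{n-p}N_2^{-1/2})$, conditionally on $\tilde{\mathcal F}_p$.

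On $\{U_{p+1}1\ge1/(2K)\}$ we have $W_{p+1}^i\le2K^2\tilde W_p^i$. The complement has probability at most $C_rN^{-r/2}$. Minkowski's inequality thus gives
$$I_{p+1}\le(2K^2)^{1/r}I_p+C_r\rho^{n-p}N_2^{-1/2},\qquad I_0=0 .$$
If $r$ is so large that $(2K^2)^{1/r}\rho<1$, this yields $I_n\le C_rN_2^{-1/2}$. Smaller $r$ follow from Jensen's inequality.

Applying (A.1) conditionally on $\mathcal F_p$, and then the bound just proved, gives
$$(\tilde\eta_p^N-\eta_p^N)g=\mathcal O(\|g\|N^{-1/2}).\tag{5.3}$$
By (5.1)–(5.3), both steps of iteration $p$ change $\eta_p^Nf_p/\eta_p^Ng_p$ by $\mathcal O(\rho^{n-p}N^{-1/2})$. This ratio vanishes at $p=0$ and equals $\eta_n^Nf$ at $p=n$. Summing over $p$ and using (5.3) once more completes the proof. ∎

Write $\|y\|_{p,r}=(\mathbb E\sum_i\tilde W_p^i|y^i|^r)^{1/r}$. Applying Lemma 5.1 to $Q_p1-1$ and using (5.1), we obtain
$$U_{p+1}1-1=\mathcal O(N^{-1/2}),\qquad\|U_{p+1}^i1-1\|_{p,r}\le C_rN_2^{-1/2}.\tag{5.4}$$
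Now fix $n$ and $\|h\|\le1$, and put
$$f_p=Q_{p,n}(h-\eta_nh),\qquad G_p=R_p(w_p^2f_{p+1}^2),\qquad s_p=s_{p,n}(h)=\eta_pG_p .$$

**Lemma 5.2.** *For $p\le n$, the variable $Y_p=N_2\sum_iW_p^i(m_p^if_p)^2$ satisfies*
$$\mathbb E\Big|Y_p-\sum_{j<p}s_j\Big|\le C\rho^{2(n-p)}N_*^{-1/2+\alpha}.$$

*Proof.* Let $\tilde Y_p$ be the same quantity after island selection. Given $\mathcal F_p$, it has mean $Y_p$ and variance at most $N_1^{-1}N_2^2\sum_iW_p^i(m_p^if_p)^4$. Hence $\mathbb E|\tilde Y_p-Y_p|\le C\rho^{2(n-p)}N_1^{-1/2}$.

Abbreviate $U^i=U_{p+1}^i$, $m^i=m_{p+1}^i$ and $f=f_{p+1}$, and put $Y_p'=N_2\sum_i\tilde W_p^i(U^if)^2$. By (5.1) and Lemma 5.1, $\|U^if\|_{p,r}\le C_r\rho^{n-p}N_2^{-1/2}$. The same bound holds for $m^if=U^if+m^if\,(1-U^i1)$, by (5.4). The identity
$$Y_{p+1}-Y_p'=Y_{p+1}(1-U_{p+1}1)+N_2\sum_i\tilde W_p^i\,(U^if)(m^if)(1-U^i1)$$
and Hölder's inequality give $\mathbb E|Y_{p+1}-Y_p'|\le C\rho^{2(n-p)}N_2^{-1/2}$.

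Next,
$$\mathbb E[Y_p'\mid\tilde{\mathcal F}_p]=(1-N_2^{-1})\tilde Y_p+\tilde\eta_p^NG_p=\tilde Y_p+s_p+\mathcal O(\rho^{2(n-p)}N_2^{-1/2}).$$
The mean conditional variance of $Y_p'$ is at most $\rho^{4(n-p)}\mathbb E\sum_i(\tilde W_p^i)^2y^i$, where $y^i=\rho^{-4(n-p)}N_2^2(U^if)^4$ satisfies $\|y\|_{p,r}\le C_r$. Splitting according to whether $y^i\le N_1^{2\alpha}$ bounds the last expectation by $uN_1^{2\alpha-1}+C_rN_1^{-2\alpha(r-1)}$, for any $r$.

Altogether, $\mathbb E|Y_{p+1}-Y_p-s_p|\le C\rho^{2(n-p)}N_*^{-1/2+\alpha}$. Since $Y_0=0$, summation proves the lemma. ∎

### 5.2. Selection cycles

The *free evolution* from time $q$ is the algorithm without island selection, started from a given archipelago $(W^i,m^i)_i$. Its islands are independent. With the notation of Appendix A, its criterion is
$$\chi_p^{\rm fr}=\frac{B_p}{A_p^2},\qquad A_p=\sum_iW^iZ_p^i,\qquad B_p=N_1\sum_i(W^iZ_p^i)^2 .$$
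Put $\theta_p=t_p-t_q$, and let $T$ be the first $p>q$ with $\chi_p^{\rm fr}>u$. Given $\tilde{\mathcal F}_q$, the algorithm follows the free evolution from $(\tilde W_q^i,\tilde m_q^i)_i$ until it selects at time $T$.

**Lemma 5.3.** *There is an integer $\ell_0$ with the following properties, where $\ell=\ell_0N_2$. For all $q$ we have $\theta_{q+\ell}\ge2L$. If $N_1\sum_i(W^i)^2\le u$, then $\{T>q+\ell\}$ is negligible.*

*Proof.* The set $I=\{i:N_1W^i\ge1/2\}$ has total weight at least $1/2$. By Cauchy–Schwarz, $|I|\ge N_1/(4u)$.

Let $p=q+\ell$. We have $B_p\ge(4N_1)^{-1}\sum_{i\in I}(Z_p^i)^2$. By Lemma A.1(c), for large $N_2$ the right-hand side has mean at least $e^{\theta_p}/(32uK^4)$. By (2.1), we can choose $\ell_0$ so that this exceeds $4uK^2+1$ and $\theta_p\ge2L$.

Also $\mathbb EA_p\le K$. Both sums differ from their means by $\mathcal O(N_1^{-1/2})$. Outside a negligible event, therefore, $B_p>4uK^2\ge uA_p^2$. ∎

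Call $q$ a *renewal time* if $q=0$ or $\varepsilon_q=1$. It starts the *cycle* $(q,T]$ from equal weights. Call a time $q$ *good* if
$$\Delta_q:=\sum_i\tilde W_q^i\sup_{p\ge q}(\tilde m_q^iQ_{q,p}1-1)^2\le N_2^{\alpha-1}.$$
We have $\sup_p|mQ_{q,p}1-1|\le\sum_{p\ge q}|mQ_{q,p}(Q_p1-1)|$. Lemma 5.1 and Minkowski's inequality thus give $\Delta_q=\mathcal O(1/N_2)$. Hence
$$\mathbb P(q\text{ is not good})\le C_rN_2^{-r}\quad\text{for every }r.\tag{5.5}$$

Call the cycle *regular* if $T\le q+\ell$, $|\theta_T-L|\le N_*^{-1/8}$, and
$$|\log\chi_p-\theta_p|\le N_*^{-1/8},\qquad N_1^3\sum_i(W_p^i)^4\le\Lambda\qquad(q<p\le T).$$
The constant $\Lambda\ge1$ is chosen below. By (2.1), a regular cycle has length at least $cN_2$. Finally, put
$$X=(\theta_T-L)\mathbf 1\{\text{regular}\},\qquad\delta=N_2^\alpha(N_2^{-1}+N^{-1/2}),\qquad\lambda=N_*^\alpha N^{-1/2}.$$

**Lemma 5.4.** *The following statements hold uniformly over free evolutions started from a good archipelago with equal weights.*

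*(i) The cycle is regular outside a negligible event.*

*(ii) $|\mathbb EX|+\mathbb EX^2\le C(N_1^{-1}+\delta)$.*

*(iii) If $N_*\to\infty$ and $N_1\delta\to0$, then, uniformly for bounded $y$,*
$$\mathbb Ee^{{\rm i}y\sqrt{N_1}X}=\exp\big({\rm i}y\mu N_1^{-1/2}-\kappa^2y^2/2\big)+o\big(y^2+|y|N_1^{-1/2}\big).$$

*(iv) If $p\le q+\ell$ and $\theta_p\ge L/2$, then $\mathbb P(|\chi_p^{\rm fr}-u|\le\lambda)\le CN_*^{-1/2+\alpha}$.*

*Proof.* Write $\langle\cdot\rangle$ for the average over islands. All times lie in $[q,q+\ell]$.

*Step 1: martingale approximation.* For each island, let $e^{-\theta_p}M_p^2=H_p+J_p$ be the Doob decomposition, with $H$ a martingale and $J_q=0$. By Lemma A.1(d),
$$J_{p+1}-J_p=N_2^{-1}e^{-\theta_{p+1}}d_p+\mathcal O(N_2^{-2}),$$
so $J_p=\mathcal O(N_2^{-1/2})$. Put
$$z=\langle M_q\rangle,\qquad a_p=\langle M_p-M_q\rangle,\qquad b_p=\langle H_p-H_q\rangle .$$
By independence, the martingales $a$ and $b$ have increments $\mathcal O(N^{-1/2})$. Hence $\max_p(|a_p|+|b_p|)=\mathcal O(N_1^{-1/2})$.

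Goodness gives $\langle(M_q-1)^2\rangle\le\Delta_q$. Since $Z_p=M_p+e_p$, the remainder
$$\varrho_p:=|A_p-z-a_p|+|e^{-\theta_p}B_p-z^2-b_p|$$
satisfies
$$\varrho_p\le|\langle e_p\rangle|+2|\langle M_pe_p\rangle|+\langle e_p^2\rangle+|\langle J_p\rangle|+\Delta_q .$$

Split each average into its mean and a sum of independent centred terms. Lemma A.1(b, d) shows that $\langle e_p\rangle$, $\langle M_pe_p\rangle$, $\langle e_p^2\rangle$ and $\langle d_p\rangle$ are $\mathcal O(\rho^{p-q}+N_2^{-1}+N^{-1/2})$. In particular, $\langle J_p\rangle=\mathcal O(N_2^{-1}+N^{-1/2})$.

For early times we need another bound. We have $e_p^i=m^i(Q_{q,p}1-\psi_q)+\mathcal O(N_2^{-1/2})$, so goodness gives $\langle e_p^2\rangle=\mathcal O(N_2^{\alpha-1})$. By Cauchy–Schwarz, $\varrho_p=\mathcal O(N_2^{(\alpha-1)/2})$ for every $p$.

All moments are controlled, so a maximum over $\ell+1$ times costs at most a factor $N_2^\alpha$. Therefore
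$$\max_p\varrho_p=\mathcal O(N_2^{-1/4}),\qquad\max_{p\ge q+\sqrt{N_2}}\big(\varrho_p+|a_p-a_{p-1}|+|b_p-b_{p-1}|\big)=\mathcal O(\delta).\tag{5.6}$$

*Step 2: regularity.* Let $\mathcal G$ be the event on which
$$\max_p(|a_p|+|b_p|+\varrho_p)\le N_*^{-1/6}\quad\text{and}\quad\langle\max_pM_p^4\rangle\le C' .$$
For a large constant $C'$, its complement is negligible. On $\mathcal G$,
$$\big|\log\chi_p^{\rm fr}-\theta_p-\log(1+b_p/z^2)+2\log(1+a_p/z)\big|\le C\varrho_p,\tag{5.7}$$
so $|\log\chi_p^{\rm fr}-\theta_p|\le CN_*^{-1/6}$.

The clock $\theta_p$ has increments at most $C/N_2$ and reaches $2L$. Hence $T\le q+\ell$ and $|\theta_T-L|\le CN_*^{-1/6}$ on $\mathcal G$. Also $N_1^3\sum_i(W_p^i)^4=\langle Z_p^4\rangle/A_p^4$ is bounded on $\mathcal G$ by a constant, which we take as $\Lambda$. This proves (i).

*Step 3: the crossing time.* Put $S=T\wedge(q+\ell)$, $a=a_S/z$ and $b=b_S/z^2$. On $\mathcal G$ we have $T-1\ge q+\sqrt{N_2}$ and $\log\chi_{T-1}^{\rm fr}\le L<\log\chi_T^{\rm fr}$. Applying (5.6) and (5.7) at both times gives, on $\mathcal G$,
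$$X=2\log(1+a)-\log(1+b)+\mathcal O(\delta).$$
Expand the logarithms. Since $\mathcal G^c$ is negligible, we obtain on the whole space
$$X=2a-b-a^2+b^2/2+\mathcal O(N_1^{-3/2}+\delta).\tag{5.8}$$
Optional stopping gives $\mathbb Ea=\mathbb Eb=0$, and (ii) follows.

*Step 4: the constants.* Let $p^*$ be the first time with $\theta_{p^*}\ge L$. On $\mathcal G$, (2.1) gives $|S-p^*|\le CN_2N_*^{-1/6}$. Inequality (A.1) on this deterministic window shows that
$$a_S-a_{p^*},\ b_S-b_{p^*}=\mathcal O(N_1^{-1/2}N_*^{-1/12}).$$
By Lemma A.1(c) and $J_{p^*}=\mathcal O(N_2^{-1/2})$, each island satisfies, up to errors $O(N_2^{-1/2})$,
$$\operatorname{Var}M_{p^*}=M_q^2(u-1),\quad\operatorname{Cov}(M_{p^*},H_{p^*})=M_q^3(u^2-1),\quad\operatorname{Var}H_{p^*}=M_q^4(u^4-1).$$
By goodness, $\langle M_q^k\rangle\to1$ for $k\le4$. Consequently
$$N_1\mathbb Ea^2\to u-1,\qquad N_1\mathbb E[ab]\to u^2-1,\qquad N_1\mathbb Eb^2\to u^4-1 .$$

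Suppose $N_1\delta\to0$. Then (5.8) gives $N_1\mathbb EX\to(u^4-1)/2-(u-1)=\mu$. Write
$$\sqrt{N_1}X=Y+Y',\qquad Y=\sqrt{N_1}\,(2a_{p^*}/z-b_{p^*}/z^2).$$
The variable $Y$ is $N_1^{-1/2}$ times a sum of $N_1$ independent centred $\mathcal O(1)$ variables. Its variance tends to $4(u-1)-4(u^2-1)+u^4-1=\kappa^2$. Lindeberg's bound gives $\mathbb Ee^{{\rm i}yY}=e^{-\kappa^2y^2/2}+o(y^2)$.

Furthermore, $\mathbb E(Y')^2\to0$ and $\mathbb EY'=(\mu+o(1))N_1^{-1/2}$. Taylor's formula gives
$$\big|\mathbb Ee^{{\rm i}y(Y+Y')}-\mathbb Ee^{{\rm i}yY}-{\rm i}y\mathbb EY'\big|\le y^2\,\mathbb E\big[|YY'|+(Y')^2\big]=o(y^2).$$
These estimates prove (iii).

*Step 5: anti-concentration.* Let $\bar A=\mathbb EA_p\in[K^{-1},K]$. Outside a negligible event, $(A_p-\bar A)^2\le N_*^\alpha/N_1$. If in addition $|\chi_p^{\rm fr}-u|\le\lambda$, then
$$\big|\langle Z_p^2-2u\bar AZ_p\rangle+u\bar A^2\big|=\big|B_p-uA_p^2+u(A_p-\bar A)^2\big|\le C(\lambda+N_*^\alpha/N_1).$$

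Since $p-q\ge cN_2$, we have $e_p=\mathcal O(N_2^{-1/2})$. By Lemma A.1(c), the first four moments of $Z_p^i$ are within $CN_2^{-1/2}$ of those of $Z=M_q^i\exp(\sqrt{\theta_p}\,\zeta-\theta_p/2)$.

The variance of $Z^2-2u\bar AZ$ is a positive continuous function of $(M_q^i,\theta_p,\bar A)$, and these parameters range over a fixed compact set. So the independent variables $(Z_p^i)^2-2u\bar AZ_p^i$ have variances bounded below and bounded third moments. The Berry–Esseen theorem bounds the probability of the last display by $C(\lambda\sqrt{N_1}+N_*^\alpha N_1^{-1/2})$. This proves (iv). ∎

We now transfer these estimates to the algorithm.

**Lemma 5.5.** *(i) Fix a deterministic interval of length at most $CN_*N_2$. Outside a negligible event, every renewal time in it is good and starts a regular cycle.*

*(ii) Fix $p\ge1$. Outside a negligible event, $p$ belongs to a regular cycle started at a good renewal time in $[p-\ell,p-1]$, and $N_1^3\sum_i(\tilde W_p^i)^4\le\Lambda$.*

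*(iii) For every $p$, $\mathbb P(|\chi_p-u|\le\lambda)\le CN_*^{-1/2+\alpha}$.*

*Proof.* Consider an interval shorter than the minimal length $cN_2$ of a regular cycle. By Lemma 5.4(i), a good renewal time in it is its last renewal time with conditional probability at least $1/2$. The expected number of good renewal times in it is therefore at most $2$. An interval of length $bN_2$, $b\ge1$, thus contains at most $Cb$ of them in expectation.

Part (i) follows from this bound, Lemma 5.4(i) and (5.5). Part (ii) follows from (i) and Lemma 5.3.

For (iii), work on the event in (ii), and let $q$ be the start of the cycle containing $p$. If $|\chi_p-u|\le\lambda$, regularity forces $t_p-t_q\ge L/2$. Conditioning on $\tilde{\mathcal F}_q$ and using Lemma 5.4(iv), we bound the probability by a negligible term plus
$$CN_*^{-1/2+\alpha}\sum_{q=(p-\ell)_+}^{p-1}\mathbb P(q\text{ is a good renewal time}).$$
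The sum is bounded by a constant. ∎

### 5.3. Proof of Theorem 3.1

Put
$$k=\lceil\log^2N_*\rceil,\qquad q=(n-k)_+,\qquad\omega=N_*^{-1/2+2\alpha}.$$
Since $\alpha$ is arbitrary, it suffices to obtain the bound $C\omega$. Two applications of Cauchy–Schwarz show that, whenever $N_1^3\sum_i(\tilde W_p^i)^4\le\Lambda$,
$$N_1\sum_i(\tilde W_p^i)^2|y^i|\le(u\Lambda)^{1/4}\Big(\sum_i\tilde W_p^i(y^i)^2\Big)^{1/2}.\tag{5.9}$$

We first show that the last $k$ selection decisions can be predicted.

**Lemma 5.6.** *There are $\tilde{\mathcal F}_q$-measurable variables $\varepsilon_p^\circ\in\{0,1\}$ and $\chi_p^\circ\in[1,u]$ such that, outside an event of probability at most $C\omega$,*
$$\varepsilon_p=\varepsilon_p^\circ\quad(q<p<n),\qquad|\tilde\chi_p-\chi_p^\circ|\le C\omega\quad(q\le p<n).$$

*Proof.* Consider the free evolution from time $q$, coupled to agree with the algorithm until the next selection. Let $\bar A_p,\bar B_p$ be the conditional means of $A_p,B_p$ given $\tilde{\mathcal F}_q$. Let $p^\circ$ be the first $p\in(q,n)$ with $\bar B_p/\bar A_p^2>u$, or $n$ if there is none. Set $\varepsilon_p^\circ=\mathbf 1\{p=p^\circ\}$. Set $\chi_p^\circ=\tilde\chi_q$ for $p<p^\circ$, and $\chi_p^\circ=1$ otherwise.

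Suppose that $N_1^3\sum_i(\tilde W_q^i)^4\le\Lambda$, which fails only on a negligible event. By Lemma A.1(a) and (A.1), $A_p-\bar A_p$ and $B_p-\bar B_p$ are conditionally $\mathcal O(\sqrt{k/N})$. Also $\bar A_p\ge K^{-1}$ and $\bar B_p\le C$. Outside a negligible event, therefore,
$$|\chi_p^{\rm fr}-\bar B_p/\bar A_p^2|\le\lambda\qquad(q<p<n).$$
By Lemma 5.5(iii), $|\chi_p-u|>\lambda$ for all these $p$, except with probability at most $CkN_*^{-1/2+\alpha}\le C\omega$.

On the remaining event, induction on $p$ shows that $\varepsilon_p=\varepsilon_p^\circ$ for $q<p\le p^\circ\wedge(n-1)$. By Lemma 5.5(i), a second selection before $n$ is negligible, since regular cycles are longer than $k$.

Finally,
$$\chi_{p+1}-\tilde\chi_p=(U_{p+1}1)^{-2}N_1\sum_i(\tilde W_p^i)^2\big\{(U_{p+1}^i1)^2-(U_{p+1}1)^2\big\}.$$
By (5.4), (5.9) and Lemma 5.5(ii), this is at most $N_*^{-1/2+\alpha}$ in absolute value outside a negligible event. Summing over at most $k$ steps proves the second assertion. ∎

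*Linearization.* Define
$$D_p=\sqrt N(\tilde\eta_p^N-\eta_p^N)f_p,\qquad D_p'=\sqrt N(U_{p+1}f_{p+1}-\tilde\eta_p^Nf_p).$$
Both are $\mathcal O(\rho^{n-p})$, by (5.1) and (5.3). Lemma 5.1 and (5.4) give
$$(\eta_{p+1}^N-U_{p+1})f_{p+1}=(1-U_{p+1}1)\,\eta_{p+1}^Nf_{p+1}=\mathcal O(\rho^{n-p}/N).$$
Telescoping from $\eta_0^Nf_0=0$ and discarding the early terms, we obtain
$$\mathcal E_n(h)=S^\circ+\mathcal O(1/N_*),\qquad S^\circ=D_q'+\sum_{q<p<n}(D_p+D_p').\tag{5.10}$$

*Conditional variances.* Given its past, each term of $S^\circ$ is a sum of independent centred variables. Let $\mathsf v$ be its conditional variance, and $\mathsf t$ the sum of the conditional absolute third moments of its summands. Assign to $D_p$ the proxy variance $\mathsf v^\circ=\varepsilon_p^\circ\sum_{j<p}s_j$, and to $D_p'$ the proxy variance $\mathsf v^\circ=\chi_p^\circ s_p$. We claim that in both cases
$$\mathbb E|\mathsf v-\mathsf v^\circ|+\mathbb E\mathsf t\le C\rho^{2(n-p)}\omega.\tag{5.11}$$

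For $D_p$ we have
$$\mathsf v=\varepsilon_p\{Y_p-N_2(\eta_p^Nf_p)^2\},\qquad\mathsf t\le8N_1^{-1/2}N_2^{3/2}\sum_iW_p^i|m_p^if_p|^3 .$$
So (5.11) follows from Lemmas 5.1, 5.2 and 5.6.

For $D_p'$ we have
$$\mathsf v=N_1\sum_i(\tilde W_p^i)^2\{\tilde m_p^iG_p-(\tilde m_p^if_p)^2\}\le C\rho^{2(n-p)} .$$
By (5.9) and Lemmas 5.1 and 5.5(ii), $\mathbb E|\mathsf v-\tilde\chi_ps_p|\le C\rho^{2(n-p)}N_*^{-1/2}$. Moreover, $\sum_i(\tilde W_p^i)^3\le(u/N_1)^{3/2}$ gives
$$\mathsf t\le C\rho^{3(n-p)}N^{3/2}N_2^{-2}\sum_i(\tilde W_p^i)^3\le C\rho^{3(n-p)}N_2^{-1/2}.$$
Lemma 5.6 now gives (5.11).

*Gaussian replacement.* The last term of $S^\circ$ is nondegenerate. Indeed,
$$s_p\le K\|f_{p+1}\|\,\eta_{p+1}|f_{p+1}|\le C\rho^{n-p}\eta_n|f_n|,\qquad s_{n-1}\ge(\eta_n|f_n|)^2,$$
so admissibility implies $s_{n-1}\ge c$.

List the terms of $S^\circ$ chronologically as $\Xi_1,\dots,\Xi_J$, and let $y$ be $\tilde{\mathcal F}_q$-measurable. For $0\le j<J$, put
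$$\phi_j(x)=\Phi\Big((y-x)\big/\sqrt{\mathsf v_{j+1}^\circ+\dots+\mathsf v_J^\circ}\Big).$$
These functions are $\tilde{\mathcal F}_q$-measurable. Their first three derivatives are uniformly bounded, because $\mathsf v_J^\circ\ge c$. The conditional Berry–Esseen theorem gives
$$\big|\mathbb P(x+\Xi_J\le y\mid\text{past})-\phi_{J-1}(x)\big|\le C(\mathsf t_J+|\mathsf v_J-\mathsf v_J^\circ|);$$
when $\mathsf v_J<\mathsf v_J^\circ/2$ this bound is trivial. For $1\le j<J$, Lindeberg's bound gives
$$\big|\mathbb E[\phi_j(x+\Xi_j)\mid\text{past}]-\phi_{j-1}(x)\big|\le C(\mathsf t_j+|\mathsf v_j-\mathsf v_j^\circ|).$$
Put $V^\circ=\sum_j\mathsf v_j^\circ$. Summing these inequalities and using (5.11),
$$\big|\mathbb P(S^\circ\le y)-\mathbb E\,\Phi(y/\sqrt{V^\circ})\big|\le C\omega.\tag{5.12}$$

*Conclusion.* Since $V_n^N(h)=\sum_{p<n}(\tilde\chi_ps_p+\varepsilon_p\sum_{j<p}s_j)$, both $V_n^N(h)$ and $V^\circ$ lie in $[c,C]$. By (5.10) and Lemma 5.6, outside an event of probability at most $C\omega$,
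$$|\mathcal E_n(h)-S^\circ|+|V_n^N(h)-V^\circ|\le C\omega .$$
Applying (5.12) with $y=x\sqrt{V^\circ}\pm C\omega(1+|x|)$ bounds the first term in the theorem, uniformly in $x$. Applying it with $y=x\pm C\omega$ bounds the second, because $v\mapsto\Phi(x/\sqrt v)$ is Lipschitz on $[c,C]$ uniformly in $x$. ∎

### 5.4. Proof of Theorem 3.2

We begin with two observations that are also used in Section 5.5. Take $\alpha<\beta/2$, and keep $k=\lceil\log^2N_*\rceil$.

*Reduction to the phase.* Let $q(n)$ be the last renewal time before $n$, and put $\Theta_n^N=t_n-t_{q(n)}$. Suppose that $n$ lies in a regular cycle and that no selection occurs in $[n-k,n-1]$. Then $\tilde\chi_p=e^{\Theta_n^N}+o(1)$ on this window, and earlier times contribute at most $C\rho^{2k}$ to $V_n^N(h)$. Hence $V_n^N(h)=e^{\Theta_n^N}\sigma_n^2(h)+o(1)$. By Theorem 3.1 and Lemma 5.5(ii), if
$$\mathbb P(\text{a selection occurs in }[n-k,n-1])\to0,\tag{5.13}$$
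then
$$\sup_x\big|\mathbb P(\mathcal E_n(h)/\sigma_n(h)\le x)-\mathbb E\,\Phi(xe^{-\Theta_n^N/2})\big|\to0.\tag{5.14}$$

*Accumulated timing errors.* Given a deterministic $n_0$, let $T_0<T_1<\cdots$ be the renewal times from $n_0$ on. They are almost surely finite by Lemma 5.3.

If $T_{i-1}$ is good, let $X_i$ be the variable $X$ of its cycle. Otherwise, let $X_i$ be an independent $\mathsf N(\mu/N_1,\kappa^2/N_1)$ variable. Then Lemma 5.4(ii, iii) holds for each $X_i$ conditionally on the past. Put $S_j=X_1+\dots+X_j$.

Let $j\le CN_*$. By Lemmas 5.3 and 5.5(i), outside a negligible event we have $T_0\le n_0+\ell$ and
$$t_{T_i}-t_{T_0}=iL+S_i,\qquad|X_i|\le N_*^{-1/8}\qquad(1\le i\le j+N_*).\tag{5.15}$$

We now prove the theorem. If $t_n\to0$, regularity of the first cycle gives (5.13) and $\Theta_n^N=t_n$, with probability tending to one.

Otherwise take $n_0=0$ and $j=\lfloor t_n/L\rfloor$, so that $j=o(N_1\wedge N_2^{1-\beta})$. Since $\delta\le N_1^{-1}+2N_2^{2\alpha-1}$, we have $j(N_1^{-1}+\delta)\to0$. Split $S_j$ into its predictable and martingale parts. Lemma 5.4(ii) shows that $S_j\to0$ in $L^2$.

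By (5.15), $t_n-t_{T_j}\to\theta$ and $t_{T_{j+1}}-t_n\to L-\theta$ in probability. Thus (5.13) holds and $\Theta_n^N\to\theta$. In both cases (5.14) gives the CLT, and regularity gives $\chi_n\to e^\theta$. ∎

### 5.5. Proof of Theorem 3.3

Here $N_*=N_1$ and $N_1\delta\le N_2^{\alpha-\beta}+N_2^{\alpha-\beta/2}\to0$. Let $1\le j\le CN_1$. Apply Lemma 5.4(iii) successively to $X_j,\dots,X_1$, at the argument $y/\sqrt j$. The total error is $o(y^2+|y|\sqrt{j/N_1})=o(1)$. Hence, conditionally on $\tilde{\mathcal F}_{T_0}$ and uniformly in the conditioning,
$$\frac{S_j-\mu j/N_1}{\kappa\sqrt{j/N_1}}\ \xrightarrow{\ \mathcal D\ }\ \mathsf N(0,1).\tag{5.16}$$

Put $\Psi=t_n-t_{T_0}-jL-S_j$. On the event in (5.15),
$$\big|t_n-t_{T_{j+m}}-(\Psi-mL)\big|\le|m|N_*^{-1/8}\qquad(-j\le m\le N_*).$$
Suppose that $\Psi$ is tight, that $\mathbb P(\Psi>-jL)\to1$, and that for every fixed integer $m$ and every constant $C$,
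$$\mathbb P\big(|\Psi-mL|\le|m|N_*^{-1/8}+Ck/N_2\big)\to0.\tag{5.17}$$
Take $m=\lfloor\Psi/L\rfloor$. With probability tending to one, $T_{j+m}<n-k$ and $T_{j+m+1}>n$. Therefore
$$\text{(5.13) holds, and }\ \Theta_n^N-[\Psi]_L\to0\text{ in probability.}\tag{5.18}$$

It suffices to prove the theorem along an arbitrary sequence of admissible pairs. Passing to subsequences leaves three cases.

*Case 1: $j_n=0$.* Then $t_n\le L/2$ and $\Theta_n=t_n$. Regularity of the first cycle gives (5.13) and $\Theta_n^N=t_n$, with probability tending to one. The result follows from (5.14).

*Case 2: $j_n\ge1$ and $j_n/N_1\to s<\infty$.* Take $n_0=0$ and $j=j_n$. By (5.16) and Pólya's theorem, the Kolmogorov distance between $\Psi$ and
$$\Psi^\circ=t_n-jL-\mu j/N_1+\kappa\sqrt{j/N_1}\,\zeta'$$
tends to zero. In particular, $\Psi$ is tight. Since $t_n\ge jL/2$, (5.15) gives $\Psi>-jL$ outside a negligible event.

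For $m=0$, condition (5.17) holds because $\sqrt{j/N_1}\ge N_1^{-1/2}$ and $k/N_2=o(N_1^{-1/2})$. Let $m\ne0$. If $s>0$, it holds because the variance of $\Psi^\circ$ is bounded below. If $s=0$, it holds because $|\Psi^\circ|\le L/2+o_{\mathbb P}(1)$.

So (5.18) applies, and $[\Psi^\circ]_L=\Theta_n$. The function $y\mapsto\Phi(xe^{-[y]_L/2})$ takes values in $[0,1]$ and is monotone on each interval $[mL,(m+1)L)$. By tightness and the Kolmogorov bound, its expectations under $\Psi$ and $\Psi^\circ$ differ by $o(1)$, uniformly in $x$. The result follows from (5.14).

*Case 3: $j_n/N_1\to\infty$.* Now $\Theta_n$ converges in total variation to the uniform law on $[0,L)$. Fix $s\ge1$, put $j=\lceil sN_1\rceil$, and let $n_0$ be the first time with $t_{n_0}\ge t_n-jL$.

The variable $t_n-t_{T_0}-jL$ is $\tilde{\mathcal F}_{T_0}$-measurable, and it is bounded on $\{T_0\le n_0+\ell\}$. By (5.16), $\Psi$ is conditionally asymptotically normal, with bounded mean and variance $\kappa^2s$. All the conditions for (5.18) follow.

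Consequently, every subsequential limit law of $\Theta_n^N$ is a mixture of wrapped normal laws with variance parameter $\kappa^2s$. As $s\to\infty$, these laws converge in total variation to the uniform law, uniformly in their means. Since $s$ is arbitrary, $\Theta_n^N$ is asymptotically uniform, and (5.14) completes the proof. ∎

## Appendix A: Technical results

We use three classical bounds. For martingale differences $D_j$ and $r\ge2$, the inequalities of Burkholder, Doob and Minkowski [8] give
$$\Big\|\max_m\Big|\sum_{j\le m}D_j\Big|\Big\|_{L^r}\le C_r\Big(\sum_j\|D_j\|_{L^r}^2\Big)^{1/2}.\tag{A.1}$$
Next, let $\Xi$ be a sum of independent centred variables, with variance $\mathsf v$ and with absolute third moments summing to $\mathsf t$. The Berry–Esseen theorem [11] states that $\sup_x|\mathbb P(\Xi\le x)-\Phi(x/\sqrt{\mathsf v})|\le C\mathsf t\,\mathsf v^{-3/2}$. Lindeberg's replacement argument gives, for any $\mathsf v^\circ\ge0$,
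$$|\mathbb E\phi(\Xi)-\mathbb E\phi(\sqrt{\mathsf v^\circ}\zeta)|\le C\big(\|\phi'''\|\,\mathsf t+\|\phi''\|\,|\mathsf v-\mathsf v^\circ|\big).$$

Now consider one island evolving by step 2 alone, started at time $q$ from an arbitrary probability measure $m_q$. We drop the island index, so that $U_p$ here denotes the measure of this island. Put
$$Z_q=1,\qquad Z_{p+1}=Z_p\,U_{p+1}1,\qquad\gamma_p=Z_pm_p .$$
The standard martingale decomposition [3], which needs only bounded weights, reads
$$\gamma_pf=m_qQ_{q,p}f+\sum_{j=q}^{p-1}Z_j\,(U_{j+1}-m_jQ_j)(Q_{j+1,p}f).\tag{A.2}$$
Under (H), $M_p=\gamma_p\psi_p$ is a martingale and $K^{-1}M_p\le Z_p\le KM_p$. Put $e_p=Z_p-M_p=\gamma_p(1-\psi_p)$ and $\theta_p=t_p-t_q$. Part (c) of the next lemma is a moment version of the lognormal limit in [1].

**Lemma A.1.** *Assume (H), fix $\ell_0$, and let $q\le p\le q+\ell_0N_2$. The following hold with constants that may depend on $\ell_0$.*

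*(a) We have $\max_{q\le j\le p}Z_j=\mathcal O(1)$ and $M_{p+1}-M_p=\mathcal O(N_2^{-1/2})$. Moreover, $K^{-1}\le\mathbb EZ_p\le K$ and $Z_p-\mathbb EZ_p=\mathcal O(\sqrt{(p-q)/N_2})$.*

*(b) If $\|f\|\le1$ and $\eta_pf=0$, then*
$$\gamma_pf=m_qQ_{q,p}f+\mathcal O(N_2^{-1/2}),\qquad|\mathbb E[M_p\gamma_pf]|\le C(\rho^{p-q}+N_2^{-1}).$$

*(c) For $k\in\{2,3,4\}$, $\big|\mathbb EM_p^k-M_q^ke^{k(k-1)\theta_p/2}\big|\le CN_2^{-1/2}$.*

*(d) We have $N_2\,\mathbb E[(M_{p+1}-M_p)^2\mid\mathcal F_p]=v_pM_p^2+d_p$, where*
$$d_p=\mathcal O(\rho^{p-q}+N_2^{-1/2}),\qquad|\mathbb Ed_p|\le C(\rho^{p-q}+N_2^{-1}).$$

*Proof.* Given the past, $M_{p+1}/M_p$ is an average of $N_2$ i.i.d. variables with mean one and values in $[0,K^3]$. Expanding its $r$th power shows that its conditional $r$th moment is at most $1+C_r/N_2$, for integer $r$. Hence $\mathbb EM_p^r\le K^re^{C_r\ell_0}$. Doob's inequality, (A.1) and (A.2) now give (a).

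For centred $f$, the $j$th term of (A.2) is $\mathcal O(\rho^{p-j}N_2^{-1/2})$, which gives the first part of (b). For the second part, apply (A.2) to both $\psi_p$ and $f$. By orthogonality,
$$|\mathbb E[M_p\gamma_pf]|\le C\rho^{p-q}+C\sum_{j<p}\rho^{p-j}/N_2 .$$

For (d), put $F_p=R_p(w_p^2\psi_{p+1}^2)$, so that $\eta_pF_p=1+v_p$. The left-hand side of the identity in (d) equals $Z_p\gamma_pF_p-M_p^2$. With $e_p'=\gamma_p(F_p-(1+v_p)\psi_p)$, this gives
$$d_p=M_p\{(1+v_p)e_p+e_p'\}+e_pe_p' .$$
Both $e_p$ and $e_p'$ are integrals under $\gamma_p$ of bounded $\eta_p$-centred functions, so (b) implies (d).

Finally, the binomial formula, (a) and (d) yield
$$\mathbb EM_{p+1}^k=\Big(1+\binom k2\frac{v_p}{N_2}\Big)\mathbb EM_p^k+O\big(\rho^{p-q}N_2^{-1}+N_2^{-3/2}\big).$$
Iterating over at most $\ell_0N_2$ steps proves (c). ∎

## References

[1] J. Bérard, P. Del Moral and A. Doucet. A lognormal central limit theorem for particle approximations of normalizing constants. *Electron. J. Probab.* 19, 2014.

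[2] A. Beskos, D. Crisan and A. Jasra. On the stability of sequential Monte Carlo methods in high dimensions. *Ann. Appl. Probab.* 24:1396–1445, 2014.

[3] P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.

[4] P. Del Moral, A. Doucet and A. Jasra. On adaptive resampling strategies for sequential Monte Carlo methods. *Bernoulli* 18:252–278, 2012.

[5] P. Del Moral and M. Gerber. A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587, 2026.

[6] P. Del Moral, E. Moulines, J. Olsson and C. Vergé. Convergence properties of weighted particle islands with application to the double bootstrap algorithm. *Stochastic Systems* 6:367–419, 2016. arXiv:1410.4231.

[7] P. Del Moral and S. Tindel. A Berry–Esseen theorem for Feynman–Kac and interacting particle models. *Ann. Appl. Probab.* 15:941–962, 2005.

[8] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

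[9] K. Heine, N. Whiteley and A. T. Cemgil. Parallelizing particle filters with butterfly interactions. *Scand. J. Stat.* 47:361–396, 2020.

[10] J. Míguez and M. A. Vázquez. A proof of uniform convergence over time for a distributed particle filter. *Signal Processing* 122:152–163, 2016.

[11] V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

[12] C. Vergé, C. Dubarry, P. Del Moral and E. Moulines. On parallel implementation of sequential Monte Carlo methods: the island particle model. *Stat. Comput.* 25:243–260, 2015.

[13] N. Whiteley, A. Lee and K. Heine. On the role of interaction in sequential Monte Carlo algorithms. *Bernoulli* 22:494–529, 2016.

[14] *A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models*. arXiv:2612.36283, 2026.
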